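# The Monte Carlo Budget of Variational Entropic Optimal Transport: Fast Rates and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational entropic optimal transport (VarEOT) learns a continuous transport plan from $N$ source samples, $M$ target samples and $K$ Gaussian perturbations of each source sample. Its known KL estimation bound is $O(N^{-1/2}+M^{-1/2}+K^{-1/2})$. That bound requires compact supports and has constants exponential in the inverse regularization $1/\varepsilon$. For the same estimator, we prove an oracle inequality that separates the data error from the Monte Carlo error. The data error is polynomial in $1/\varepsilon$ and needs no compactness. If the source is compactly supported or satisfies a Poincaré inequality, the rate at fixed $\varepsilon$ improves to $\log n/n$, where $n=\min(N,M)$, already for $K=1$. The Monte Carlo error is an explicit function of $NK$, and we prove a lower bound with the same function. For $L$-Lipschitz potentials clipped at level $B$, the two bounds give a sharp threshold at $\varepsilon\log(NK)=\min(L^2/2,\,2B)$ and the exact leading constant of the worst-case error below it. Finally, we show that widening the noise makes the required budget polynomial in $1/\varepsilon$ in every fixed dimension.

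## 1. Introduction

Continuous entropic optimal transport (EOT) is often solved through a weak dual objective that contains an intractable log-partition function. Dyachenko et al. (2026) proposed VarEOT, which handles this function with an auxiliary network and Gaussian noise. Their learning guarantee leaves three questions open. Must the number $K$ of noise samples grow? Can the square-root rates be improved? Which of the exponential factors in $1/\varepsilon$ belong to the method, and which to its analysis?

We answer these questions. Our **main contributions** are:

1. **Improved learning guarantee** (§3.2). We prove an oracle inequality for VarEOT that holds for every $K\ge1$, allows unbounded marginals and gives fast rates. The only term that must be exponential in $1/\varepsilon$ depends on the product $NK$.
2. **Matching lower bound and sharp threshold** (§3.3). We show that this term is unavoidable, even with unlimited target data. We determine the critical budget and the behavior on both sides of it.
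3. **Polynomial budget with wider noise** (§3.4). A change of the noise variance removes the exponential barrier in fixed dimension and keeps training simulation-free.

## 2. Background

We recall the EOT problem in §2.1, fix the learning setup in §2.2 and state the existing guarantee in §2.3. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The letter $C$ denotes universal constants.

### 2.1 Entropic optimal transport and its variational dual

Let $p_0,p_1$ be absolutely continuous distributions on $\mathbb R^D$ with finite second moments, and let $p_1$ have finite differential entropy. Put $R(dx,dy)=p_0(dx)\,\mathcal N(dy\mid x,\varepsilon I)$. The EOT plan $\pi^*$ for the quadratic cost minimizes $\mathrm{KL}(\pi\|R)$ over couplings of $p_0$ and $p_1$. The minimum $J^*$ is finite.

For bounded $f$ and $\xi$, define

$$
\xi_f(x)=\log\mathbb E_{z\sim\mathcal N(0,I)}e^{f(x+\sqrt\varepsilon z)/\varepsilon},\qquad d\pi^f=e^{f(y)/\varepsilon-\xi_f(x)}\,dR,
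$$

$$
J(f,\xi)=1+\mathbb E_{p_1}f/\varepsilon-\mathbb E_{p_0}\xi-\mathbb E_R\,e^{f(y)/\varepsilon-\xi(x)}.
$$

The VarEOT objective equals $\varepsilon J$ up to an additive constant. Expanding the logarithm and using $e^s\ge1+s$ gives the relation of Dyachenko et al. (2026, Theorem 3.3):

$$
\mathcal D(f):=\mathrm{KL}(\pi^*\|\pi^f)=J^*-\mathbb E_{p_1}f/\varepsilon+\mathbb E_{p_0}\xi_f\le J^*-J(f,\xi).\tag{1}
$$

### 2.2 Learning setup

> We observe independent samples $x_1,\dots,x_N\sim p_0$ and $y_1,\dots,y_M\sim p_1$, and draw independent $z_{ik}\sim\mathcal N(0,I)$ for $i\le N$, $k\le K$. The estimator $(\hat f,\hat\xi)$ is a measurable maximizer over $\mathcal F\times\Xi$ of
> $$\widehat J(f,\xi)=1+\frac1{\varepsilon M}\sum_j f(y_j)-\frac1N\sum_i\xi(x_i)-\frac1{NK}\sum_{i,k}e^{f(x_i+\sqrt\varepsilon z_{ik})/\varepsilon-\xi(x_i)}.\tag{2}$$
> Its risk is $\mathbb E\,\mathcal D(\hat f)$. The approximation error is $\mathcal A=J^*-\sup_{\mathcal F\times\Xi}J$.

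Fix $L>0$ and $B\ge\varepsilon$, and set

$$
\ell=L/\sqrt\varepsilon,\qquad b=B/\varepsilon\ge1,\qquad n=\min(N,M).
$$

Let $\mathrm{Lip}(L,B)$ be the set of $L$-Lipschitz functions $\mathbb R^D\to[-B,B]$. We make two assumptions on the classes.

**Boundedness.** We have $\mathcal F\subset\mathrm{Lip}(L,B)$, and every $\xi\in\Xi$ is continuous with $|\xi|\le b$.

**Complexity.** Let $\mu=1+\mathbb E_{p_0}\|x\|+\mathbb E_{p_1}\|y\|+L+\sqrt{\varepsilon D}$. For some $H\ge1$, the set $\mathcal F\times\Xi$ splits into at most $e^H$ cells, and any two pairs in one cell satisfy

$$
\max\big\{|f(x)-f'(x)|/\varepsilon,\ |\xi(x)-\xi'(x)|\big\}\le\frac{1+\|x\|}{\mu n}\quad\text{for all }x.\tag{3}
$$

Both assumptions hold for the networks of Dyachenko et al. (2026), which have Lipschitz activations, bounded parameters and clipped outputs. Such a network is Lipschitz in its parameters with a constant proportional to $1+\|x\|$. If there are $P$ parameters in total, a grid gives $H\le1+P\log\big(2+C_{\rm net}\,\mu n(1+1/\varepsilon)\big)$. Here $C_{\rm net}$ depends only on the architecture and the parameter bounds.

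### 2.3 The existing guarantee

For compactly supported $p_0$ and $p_1$, Dyachenko et al. (2026, Proposition 3.4 and Theorem 3.5) prove

$$
\mathbb E\,\mathcal D(\hat f)\le\mathcal A+O(N^{-1/2})+O(M^{-1/2})+O(K^{-1/2}).\tag{4}
$$

In their proof, the coefficients of $N^{-1/2}$ and $K^{-1/2}$ both contain the factor $e^{2B/\varepsilon}$. Up to polynomial factors, the bound is therefore small only when $N$ and $K$ *each* exceed $e^{4B/\varepsilon}$.

## 3. Sharp Learning Guarantees for VarEOT

In §3.1 we introduce the function that governs the Monte Carlo error. We prove the upper bound in §3.2, the lower bound and threshold in §3.3, and the result for wider noise in §3.4. Appendix A contains all proofs.

### 3.1 The Monte Carlo profile

The objective (2) evaluates its exponential term at only $NK$ points. A potential can therefore grow without penalty on a small set that these points miss. We measure the possible damage with clipped linear functions.

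For $\alpha\in(0,1)$ and $a\in[-b,b]$, put $t=\Phi^{-1}(1-\alpha)$ and

$$
\psi_a(z)=\max\{-b,\min\{b,\ a+\ell(z-t)\}\},\qquad z\in\mathbb R.
$$

The **Monte Carlo profile** is

$$
\Lambda(\alpha)=\max_{|a|\le b}\ \log\left(1+\frac{\int_t^\infty e^{\psi_a}\varphi}{\int_{-\infty}^te^{\psi_a}\varphi}\right),\tag{5}
$$

and $\Lambda(\alpha)=\infty$ for $\alpha\ge1$. It does not depend on the dimension or on the marginals.

**Proposition 3.1 (Truncation of importance weights).** *For $\alpha\in(0,1)$,*

$$
\Lambda(\alpha)\le\min\left\{-\log\Phi(t-\ell),\ \log\Big(1+\frac{e^{2b}\alpha}{1-\alpha}\Big)\right\}.\tag{6}
$$

*Moreover, let $f\in\mathrm{Lip}(L,B)$, $Q_x=\mathcal N(x,\varepsilon I)$ and $w_f(x,\cdot)=d\pi^f(\cdot|x)/dQ_x$. There is a measurable $\tilde w_f\ge0$ such that, for every $x$,*

$$
\int\tilde w_f(x,y)\,Q_x(dy)=1,\qquad \tilde w_f\le\Lambda(\alpha)/\alpha,\qquad w_f\ge e^{-\Lambda(\alpha)}\tilde w_f.
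$$

The proof adapts the isoperimetric comparison of Gopi, Lee and Liu (2022, Theorem 4.1) to clipped potentials.

### 3.2 Finite sample learning guarantees

Fast rates require the risk to control a variance. Let $\Gamma\in[0,\infty]$ be the smallest constant such that

$$
\mathrm{Var}_{p_0}(\xi_f-\xi_{f'})\le\Gamma\,\big(\mathcal D(f)+\mathcal D(f')\big)\quad\text{for all }f,f'\in\mathrm{Lip}(L,B).
$$

The next proposition bounds $\Gamma$ with no further condition on the target or on the optimal potential.

**Proposition 3.2 (Variance control).**

*(a) If $\mathrm{Var}_{p_0}(u)\le C_P\,\mathbb E_{p_0}\|\nabla u\|^2$ for all smooth bounded $u$, then $\Gamma\le8C_P(L+\sqrt\varepsilon)^2/\varepsilon^2$.*

*(b) If the support of $p_0$ has diameter $d<\infty$, then $\Gamma\le72\,b^2e^{2b}/\Phi\big(-d/(2\sqrt\varepsilon)\big)$.*

For $\eta\in(0,1]$, define the **data error**

$$
\mathcal E_\eta=\min\left\{\frac{(\Gamma+b)H}{\eta n},\ b\sqrt{\frac Hn}\right\}.
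$$

**Theorem 3.3 (Oracle inequality for VarEOT).** *For all $N,M,K\ge1$ and $\eta\in(0,1]$,*

$$
\mathbb E\,\mathcal D(\hat f)\le\underbrace{(1+\eta)\,\mathcal A}_{\text{Approximation}}+\underbrace{(1+\eta)^2\,\Lambda\Big(\frac{864\,bH}{\eta^2NK}\Big)}_{\text{Monte Carlo}}+\underbrace{C\,\mathcal E_\eta}_{\text{Data}}.\tag{7}
$$

*The Monte Carlo term may also be replaced by $C\,be^{2b}H/(\eta NK)$.*

**Fixed regularization.** Fix $\varepsilon$ and the network classes, and suppose $\Gamma<\infty$. By Proposition 3.2(b), this covers the setting of (4). Using the last sentence of the theorem and optimizing $\eta$, we obtain for **every** $K\ge1$ and $n\ge2$

$$
\mathbb E\,\mathcal D(\hat f)\le\mathcal A+O\left(\sqrt{\frac{\mathcal A\log n}{n}}+\frac{\log n}{n}\right).
$$

When $\mathcal A$ is small, the rate in (4) is squared, up to a logarithm. When $\mathcal A$ is of constant order, $K=1$ gives what (4) gives for $K=\infty$, up to a factor $\sqrt{\log n}$.

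**Small regularization.** The data error is always at most $(B/\varepsilon)\sqrt{H/n}$. Under a Poincaré inequality, with $L,B,C_P,\eta$ fixed, it is also $O(H/(\varepsilon^2n))$. Polynomially many data points thus suffice. The exponential cost can be paid entirely with synthetic noise.

### 3.3 Lower bound and sharp threshold

The profile $\Lambda$ also bounds the risk from below.

**Theorem 3.4 (The Monte Carlo term is unavoidable).** *Let $D,N,K,m\ge1$ be integers, let $q\in(0,1/2)$, and suppose $\alpha:=qm/(NK)\le\Phi(-1)$. Put $t=\Phi^{-1}(1-\alpha)$ and $\theta=\min(1,\ell/t)$. There exist a compactly supported $p_0$, a target $p_1$, and a class $\mathcal F\subset\mathrm{Lip}(L,B)$ of $2^m$ ReLU networks with the following properties.*

*The class contains $f^*$ with $\pi^*=\pi^{f^*}$. For every $M$, and every $\Xi$ for which the estimator exists, some maximizer of (2) satisfies*

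$$
\mathbb E\,\mathcal D(\hat f)\ge(1-2q)\max\big\{10^{-5}\theta^2\Lambda(\alpha),\ \Lambda(\alpha)-\ell-1\big\}.\tag{8}
$$

*For all sufficiently large $M$, every maximizer satisfies (8).*

With $\Xi=\{\xi_{f^*}\}$ we have $\mathcal A=0$ and may take $H=m$. For fixed $q$ and $\eta$, the arguments of $\Lambda$ in (7) and (8) then differ only by a factor of order $b$. This is enough to locate the threshold exactly.

Let $\mathcal R_\varepsilon$ be the supremum of $\mathbb E\,\mathcal D(\hat f)$ over all marginals, all classes as in §2.2 with parameters $L,B,H$ and with $\mathcal A=0$, and all maximizers.

**Corollary 3.5 (Sharp threshold).** *Fix $D,L,B$. Let $\varepsilon\to0$, with $N,M,K,H$ varying so that*

$$
\varepsilon\log H\to0,\qquad H/(\varepsilon^2n)\to0,\qquad\varepsilon\log(NK)\to\kappa\in(0,\infty).
$$

*Put $r=\sqrt{2\kappa}$ and $\kappa^*=\min(L^2/2,\ 2B)$.*

*(a) If $\kappa>\kappa^*$, then $\mathcal R_\varepsilon\to0$. More precisely, with $I=\max\{(r-L)_+^2/2,\ \kappa-2B\}>0$,*

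$$
e^{-(I+o(1))/\varepsilon}\le\mathcal R_\varepsilon\le e^{-(I+o(1))/\varepsilon}+CB\sqrt{H/(\varepsilon^2n)}.
$$

*(b) If $\kappa<\kappa^*$, then $\mathcal R_\varepsilon\to\infty$. More precisely, with $u_*=\min\{L-r,\ (2B-\kappa)/L\}$,*

$$
\varepsilon\,\mathcal R_\varepsilon\to(L-r)u_*-u_*^2/2>0.
$$

For $B\ge L^2/2$, the limit in (b) is $(L-\sqrt{2\kappa})^2/2$. The threshold then has a simple meaning. The noise reaches a distance of about $\sqrt{2\varepsilon\log(NK)}$ in a given direction, while an $L$-Lipschitz potential can move mass by a distance $L$.

### 3.4 A polynomial budget with wider noise

This suggests letting the noise reach further. Set

$$
v=1+\frac{4L^2}{\varepsilon D}.
$$

Draw $z_{ik}\sim\mathcal N(0,vI)$, and multiply the $(i,k)$-th summand in (2) by the likelihood ratio $v^{D/2}\exp\big(-(1-1/v)\|z_{ik}\|^2/2\big)$. The objective remains an unbiased estimate of $J$, and no sampling from the model is needed.

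**Theorem 3.6 (Wide-noise VarEOT).** *For all $N,M,K\ge1$ and $\eta\in(0,1]$, any measurable maximizer of the modified objective satisfies*

$$
\mathbb E\,\mathcal D(\hat f)\le(1+\eta)\,\mathcal A+C\,\frac{bH\,(ev)^D}{\eta NK}+C\,\mathcal E_\eta.
$$

**Summary.** For fixed $L$ and $B$, VarEOT needs polynomially many data points. In the worst case it needs $\exp((\kappa^*+o(1))/\varepsilon)$ noise samples in total, however they are divided between $N$ and $K$. In fixed dimension, the wide-noise variant needs polynomially many of both.

## 4. Related Work

**Weak dual solvers.** Mokrov et al. (2024), Korotin et al. (2024) and Dyachenko et al. (2026) bound the risk by uniform deviations of the objective, which leads to square-root rates. The last work is the one we improve. Its objective has the form of the variational KL bound of Nguyen, Wainwright and Jordan (2010).

**Fast rates for Schrödinger potentials.** The closest fast-rate result is due to Puchkin et al. (2026), who obtain $O(\log^3n/n)$ when the approximation error is small. They use the exact log-partition function, a source with bounded support, and an Ornstein–Uhlenbeck reference whose mixing parameter grows like $\log\log n$. Their bound holds with high probability and allows potentials unbounded below, which ours does not. Patarusau, Puchkin and Yakovlev (2026) obtain approximation and estimation rates for a Gaussian source, again with a strongly mixing reference. Neither analysis includes a Monte Carlo error or a learned normalizer.

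**Empirical Sinkhorn estimators.** Rigollet and Stromme (2025), Stromme (2023) and Leung, Okada and Wong (2026) study, among other quantities, the density of $\pi^*$ relative to $p_0\otimes p_1$. This differs from learning the conditional law itself. The use of a Poincaré inequality to obtain curvature of the dual with polynomial constants appears in Stromme (2023). Proposition 3.2(a) follows that idea.

**Importance sampling.** Chatterjee and Diaconis (2018) and Block and Shetty (2026) determine the sample size needed for a single normalizing constant from the behavior of the density ratio. Weight truncation is classical (Ionides, 2008), as are overdispersed proposals. The expression $(L-r)^2/2$ is familiar as the gap between annealed and quenched free energies in the random energy model (Derrida, 1981). Our results concern the KL risk of a potential *selected using the same noise*, with possibly only one noise sample per normalizing constant.

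## 5. Discussion

**Potential impact.** The bounds indicate how to allocate resources when training VarEOT. The relevant Monte Carlo quantity is $NK$, and its required size is set by the Lipschitz constant and the clipping level. For small $\varepsilon$ and moderate $D$, widening the noise is much cheaper than increasing $K$.

**Limitations.** Like Dyachenko et al. (2026), we analyze the maximizer for one fixed draw of the noise. We do not analyze stochastic training with fresh noise. The lower bound is a worst case over marginals and classes for this estimator, so particular instances may be easier. We do not claim that the powers of $1/\varepsilon$ in the data error are optimal, and we give no rate for $\mathcal A$. The budget in Theorem 3.6 is exponential in $D$.

## A. Proofs

Write $g=f/\varepsilon$. For $f\in\mathrm{Lip}(L,B)$ we have $|g|,|\xi_f|\le b$. For fixed $x$, the function $G(z)=g(x+\sqrt\varepsilon z)$ is $\ell$-Lipschitz. Under $\pi^f(\cdot|x)$, the variable $z=(y-x)/\sqrt\varepsilon$ has density proportional to $e^{G(z)-\|z\|^2/2}$. Define

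$$
h_{f,f'}(x)^2=\int\Big(\sqrt{\pi^f(y|x)}-\sqrt{\pi^{f'}(y|x)}\Big)^2dy\le2.
$$

We abbreviate $\int u\,d\nu$ as $\nu u$. The first lemma is a standard form of Bernstein's argument.

**Lemma A.1 (Maximal inequality).** *Let $\omega_1,\dots,\omega_k$ be independent, with empirical measure $\hat\nu$ and average law $\bar\nu$. Let $\mathcal X$ be a set of at most $e^H$ bounded functions, and let $\lambda>0$ satisfy $\lambda X\le1$ for all $X\in\mathcal X$. Then*

$$
\mathbb E\max_{X\in\mathcal X}\big\{(\hat\nu-\bar\nu)X-\lambda\,\bar\nu X^2\big\}\le\frac H{\lambda k}.
$$

*Proof.* Let $S_X$ be the expression in braces. Since $e^u\le1+u+u^2$ for $u\le1$, independence gives $\mathbb Ee^{\lambda kS_X}\le1$. By Jensen's inequality, $\exp(\lambda k\,\mathbb E\max_X S_X)\le\sum_X\mathbb Ee^{\lambda kS_X}\le e^H$. ∎

**Lemma A.2 (Moments).** *Let $f,f'\in\mathrm{Lip}(L,B)$.*

*(i) Under $\pi^f(\cdot|x)$, we have $\mathbb E\langle u,z\rangle^2\le(\ell+1)^2$ for unit vectors $u$, and $\mathbb E\|z\|^2\le(\ell+\sqrt D)^2$.*

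*(ii) $p_0h_{f,f'}^2\le2(\mathcal D(f)+\mathcal D(f'))$.*

*(iii) $\mathrm{Var}_{p_1}(g-g')\le(16b+2\Gamma)(\mathcal D(f)+\mathcal D(f'))$ whenever $\Gamma<\infty$.*

*Proof.* (i) Integration by parts gives

$$
\mathbb E\langle u,z\rangle^2=1+\mathbb E[\langle u,z\rangle\,\partial_uG]\le1+\ell\,(\mathbb E\langle u,z\rangle^2)^{1/2}.
$$

Likewise, $\mathbb E\|z\|^2\le D+\ell(\mathbb E\|z\|^2)^{1/2}$. Solve these quadratic inequalities.

(ii) Use the triangle inequality through $\pi^*(\cdot|x)$ and the bound $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')$.

(iii) The function $\chi(a)=a^2/(2+|a|)$ is even and convex, and $\chi(a)\le a-1+e^{-a}$. For $a\le0$ this follows from Taylor's formula. For $a>0$ it is equivalent to $\tanh(a/2)\le a/2$.

Let $a=\log(d\pi^*/d\pi^f)$ and $a'=\log(d\pi^*/d\pi^{f'})$. Since $\pi^*e^{-a}\le1$, we get $\pi^*\chi(a)\le\mathcal D(f)$, and similarly for $a'$. The difference

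$$
\Delta=a'-a=(g-g')(y)-(\xi_f-\xi_{f'})(x)
$$

satisfies $|\Delta|\le4b$. Convexity gives $\chi(\Delta/2)\le(\chi(a)+\chi(a'))/2$, that is, $\Delta^2\le(4+|\Delta|)(\chi(a)+\chi(a'))$. Hence $\pi^*\Delta^2\le8b(\mathcal D(f)+\mathcal D(f'))$. Finally, $\mathrm{Var}_{p_1}(g-g')\le2\pi^*\Delta^2+2\mathrm{Var}_{p_0}(\xi_f-\xi_{f'})$. ∎

The next lemma is the core of both upper bounds. Let $Q_x$ be the law of $x+\sqrt\varepsilon z_{ik}$, for either the original or the wide noise, and let $w_f(x,\cdot)=d\pi^f(\cdot|x)/dQ_x$. Let $P_N$, $P_M$ and $\widehat Q$ be the empirical measures of the $x_i$, the $y_j$ and the pairs $(x_i,x_i+\sqrt\varepsilon z_{ik})$. In both cases,

$$
\widehat J(f,\xi)=1+P_Mg-P_N\xi-\widehat Q\big[e^{\xi_f-\xi}w_f\big],\qquad\mathbb E\widehat J(f,\xi)=J(f,\xi).\tag{9}
$$

**Lemma A.3 (General oracle inequality).** *Let $c\in(0,1]$ and $T<\infty$. Suppose that each $f\in\mathrm{Lip}(L,B)$ admits a measurable $\tilde w_f$ with $0\le\tilde w_f\le T$, $w_f\ge c\tilde w_f$, and $Q_x\tilde w_f(x,\cdot)=1$ for all $x$. Then, for $\eta\in(0,1]$,*

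$$
\mathbb E\,\mathcal D(\hat f)\le(1+\eta)\Big(\mathcal A+\log\frac1c+\frac{864\,bTH}{\eta NK}\Big)+C\mathcal E_\eta.
$$

*Proof.* Fix $(f_0,\xi_0)\in\mathcal F\times\Xi$, and put $\mathcal D_0=\mathcal D(f_0)$ and $\gamma=\eta/18$. By (1), $\mathcal D(\hat f)\le\mathcal A+4b$ always holds. If $H>n$, then $\mathcal E_\eta\ge b$ and the claim follows. So assume $H\le n$.

**Step 1: reduction to a finite set.** For each cell in (3), take the pointwise infimum of its potentials and the pointwise supremum of its normalizers. This gives a set $\Theta$ of at most $e^H$ pairs $(f,\xi)$, with $f\in\mathrm{Lip}(L,B)$ and with $\xi$ measurable and bounded by $b$.

Let $(f,\xi)\in\Theta$ correspond to the cell of $(\hat f,\hat\xi)$. Passing to $(f,\xi)$ can only decrease the exponential terms of the objective. Therefore

$$
\widehat J(f,\xi)\ge\widehat J(\hat f,\hat\xi)-E_0\ge\widehat J(f_0,\xi_0)-E_0,\tag{10}
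$$

where $E_0=(2+P_N\|x\|+P_M\|y\|)/(\mu n)$ has mean at most $2/n$. Next, use (1) together with $f\le\hat f$, then Jensen's inequality, then (3) and Lemma A.2(i):

$$
\mathcal D(\hat f)-\mathcal D(f)\le p_0(\xi_{\hat f}-\xi_f)\le\pi^{\hat f}(\hat g-g)\le\frac{\pi^{\hat f}(1+\|y\|)}{\mu n}\le\frac1n.\tag{11}
$$

**Step 2: one-sided truncation.** For any $(f,\xi)\in\Theta$, define

$$
s=\xi_f-\xi+\log c\le2b,\qquad\rho=\min(e^s,6b),\qquad X=\tilde w_{f_0}-\rho\,\tilde w_f.
$$

Then $e^{\xi_f-\xi}w_f\ge\rho\tilde w_f$, and

$$
1+s-\rho\le-\tfrac12(\sqrt\rho-1)^2.
$$

If $\rho=e^s$, the last inequality follows from $s\le2(e^{s/2}-1)$. If $\rho=6b$, its left side is at most $-3b=-\rho/2$.

Let $\bar Q=\frac1N\sum_i\delta_{x_i}\otimes Q_{x_i}$, so that $\bar Q(\rho\tilde w_f)=P_N\rho$. Substituting into (9) and using (1), we obtain

$$
\widehat J(f,\xi)\le J^*-\mathcal D(f)+\log\tfrac1c+W+S_f+(\widehat Q-\bar Q)X-\tfrac12P_N(\sqrt\rho-1)^2,\tag{12}
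$$

where

$$
\begin{aligned}
S_f&=(P_M-p_1)(g-g_0)+(P_N-p_0)(\xi_{f_0}-\xi_f),\\
W&=(P_M-p_1)g_0-(P_N-p_0)\xi_{f_0}-(\widehat Q-\bar Q)\tilde w_{f_0}.
\end{aligned}
$$

The variable $W$ has mean zero and does not depend on $(f,\xi)$. The variables $E_1,E_2,E_3$ below do not depend on $(f,\xi)$ either, and the bounds hold simultaneously over $\Theta$.

**Step 3: the noise.** Fix $x$, take norms in $L^2(Q_x)$, and write $h=h_{f,f_0}$. Since $w_f\ge c\tilde w_f$,

$$
\|\sqrt{w_f}-\sqrt{\tilde w_f}\|^2\le2-2\sqrt c\le\log(1/c).
$$

The same holds for $f_0$. Apply the triangle inequality to the square roots of $\rho\tilde w_f,\ \tilde w_f,\ w_f,\ w_{f_0},\ \tilde w_{f_0}$, in this order. Since $(\sqrt T+\sqrt{6bT})^2\le12bT$, we get

$$
Q_xX^2\le12bT\,\|\sqrt{\rho\tilde w_f}-\sqrt{\tilde w_{f_0}}\|^2\le48bT\big[(\sqrt\rho-1)^2+h^2+2\log(1/c)\big].
$$

Conditionally on the $x_i$, the $NK$ pairs are independent with average law $\bar Q$. As $X\le T$, Lemma A.1 applies with $\lambda=\gamma/(48bT)$ and gives

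$$
(\widehat Q-\bar Q)X\le\gamma P_N\big[(\sqrt\rho-1)^2+h^2\big]+2\gamma\log\tfrac1c+E_1,\qquad\mathbb EE_1\le\frac{48bTH}{\gamma NK}.
$$

Now apply Lemma A.1 to the functions $h^2\le2$ with $\lambda=1/2$. Together with Lemma A.2(ii), this gives

$$
P_Nh^2\le2p_0h^2+E_2\le4(\mathcal D(f)+\mathcal D_0)+E_2,\qquad\mathbb EE_2\le2H/n.
$$

**Step 4: the data.** After centering, both functions in $S_f$ are bounded by $4b$. We apply Lemma A.1 to each of them in one of two ways.

- If $\Gamma<\infty$, their variances are at most $(16b+2\Gamma)(\mathcal D(f)+\mathcal D_0)$ by Lemma A.2(iii) and the definition of $\Gamma$. We take $\lambda=\gamma/(16b+2\Gamma)$.
- In all cases their variances are at most $4b^2$. We take $\lambda=\sqrt{H/n}/(4b)$.

The better of the two choices gives

$$
S_f\le2\gamma(\mathcal D(f)+\mathcal D_0)+E_3,\qquad\mathbb EE_3\le\min\Big\{\frac{2(16b+2\Gamma)H}{\gamma n},\ 10b\sqrt{\frac Hn}\Big\}\le C\mathcal E_\eta.
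$$

**Step 5: conclusion.** Since $\gamma\le1/2$, the last term of (12) absorbs $\gamma P_N(\sqrt\rho-1)^2$. Thus, for all $(f,\xi)\in\Theta$,

$$
(1-6\gamma)\mathcal D(f)\le J^*-\widehat J(f,\xi)+6\gamma\mathcal D_0+(1+2\gamma)\log\tfrac1c+W+E_1+\gamma E_2+E_3.
$$

Apply this to the pair from Step 1, use (10) and (11), and take expectations. Since $\mathcal D_0\le J^*-J(f_0,\xi_0)$ and $1/n\le H/n\le\mathcal E_\eta$,

$$
(1-6\gamma)\,\mathbb E\mathcal D(\hat f)\le(1+6\gamma)\Big(J^*-J(f_0,\xi_0)+\log\tfrac1c\Big)+\frac{48bTH}{\gamma NK}+C\mathcal E_\eta.
$$

Finally, $(1+6\gamma)/(1-6\gamma)\le1+\eta$. Taking the infimum over $(f_0,\xi_0)$ completes the proof. ∎

### A.1 Proof of Proposition 3.1

Removing the clipping from $\psi_a$ increases the numerator in (5) and decreases the denominator. For the unclipped function, the logarithm equals $-\log\Phi(t-\ell)$. This is the first bound in (6). The second follows from $|\psi_a|\le b$.

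For the remaining claim we use the Gaussian isoperimetric inequality (Borell, 1975): if a Borel set has standard Gaussian measure at least $\Phi(u)$, then its closed $\delta$-neighborhood has measure at least $\Phi(u+\delta)$.

Fix $x$, let $z\sim\mathcal N(0,I)$, and define

$$
\psi(u)=\inf\{s:\ \mathbb P(G(z)\le s)\ge\Phi(u)\}.
$$

This function is nondecreasing and takes values in $[-b,b]$. For $Z\sim\mathcal N(0,1)$, the variable $\psi(Z)$ has the law of $G(z)$. On the $\delta$-neighborhood of $\{G\le\psi(u)\}$ we have $G\le\psi(u)+\ell\delta$. Isoperimetry therefore shows that $\psi$ is $\ell$-Lipschitz.

Put $a=\psi(t)$, $U=\int_t^\infty e^\psi\varphi$ and $V=\int_{-\infty}^te^\psi\varphi$. We have $\psi\le\psi_a$ to the right of $t$ and $\psi\ge\psi_a$ to the left. Hence $V/(U+V)\ge e^{-\Lambda(\alpha)}$. Define

$$
\tilde w_f(x,y)=\frac{e^{\min(g(y),a)}}{V+\alpha e^a}.
$$

This function integrates to one under $Q_x$. It is jointly measurable because the quantile $a$ is continuous in $x$. Since $w_f=e^g/(U+V)$, we get $w_f\ge e^{-\Lambda(\alpha)}\tilde w_f$. Since $U\ge\alpha e^a$,

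$$
\alpha\tilde w_f\le\frac{\alpha e^a}{V+\alpha e^a}\le\frac U{U+V}\le1-e^{-\Lambda(\alpha)}\le\Lambda(\alpha).\qquad∎
$$

### A.2 Proof of Proposition 3.2

Let $\zeta=\xi_f-\xi_{f'}$ and $h=h_{f,f'}$.

(a) Differentiating the Gaussian kernel gives $\nabla\xi_f(x)=\varepsilon^{-1/2}\,\mathbb E_{\pi^f(\cdot|x)}z$. Factor the difference of the two conditional densities as $(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$. The Cauchy–Schwarz inequality and Lemma A.2(i) give

$$
\|\nabla\zeta(x)\|\le2(\ell+1)\,h(x)/\sqrt\varepsilon.
$$

The Poincaré inequality and Lemma A.2(ii) now yield $\Gamma\le8C_P(\ell+1)^2/\varepsilon$, as claimed.

(b) We have $\pi^f(y|x)\ge e^{-2b}\mathcal N(y|x,\varepsilon I)$. For $x,x'$ in the support of $p_0$, it follows that

$$
\int\min\{\pi^f(y|x),\pi^f(y|x')\}\,dy\ge\tau:=2e^{-2b}\,\Phi\big(-d/(2\sqrt\varepsilon)\big).
$$

Let $\Delta(x,y)=\log(\pi^{f'}(y|x)/\pi^f(y|x))$, so that $|\Delta|\le4b$. The inequality $|e^u-1|\ge|u|/(1+|u|)$ at $u=\Delta/2$ gives $\int\Delta^2\,\pi^f(dy|x)\le36b^2h(x)^2$.

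For every $y$ we have $\zeta(x)-\zeta(x')=\Delta(x,y)-\Delta(x',y)$. Squaring and integrating against the minimum of the two densities gives

$$
\tau\,(\zeta(x)-\zeta(x'))^2\le72b^2\big(h(x)^2+h(x')^2\big).
$$

Averaging over independent $x,x'\sim p_0$ yields $\mathrm{Var}_{p_0}\zeta\le72b^2\,p_0h^2/\tau$. Apply Lemma A.2(ii). ∎

### A.3 Proof of Theorem 3.3

Let $\alpha=864bH/(\eta^2NK)$. If $\alpha\ge1$, then (7) is trivial. Otherwise, Proposition 3.1 allows us to apply Lemma A.3 with $c=e^{-\Lambda(\alpha)}$ and $T=\Lambda(\alpha)/\alpha$. Then

$$
\log\frac1c+\frac{864\,bTH}{\eta NK}=(1+\eta)\Lambda(\alpha),
$$

which proves (7). For the last claim, apply Lemma A.3 with $\tilde w_f=w_f$, $c=1$ and $T=e^{2b}$. ∎

### A.4 Proof of Theorem 3.4

Write $\Lambda=\Lambda(\alpha)$ and note that $t\ge1$. Let $\psi=\psi_a$ attain the maximum in (5). For $s\ge t$, define the reflected function $\psi^{(s)}(z)=\psi(\min(z,2s-z))$. It is nondecreasing in $s$ and agrees with $\psi$ on $(-\infty,s]$.

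**Step 1: a one-dimensional bound.** Let $\nu_0\propto e^{\psi^{(t)}}\varphi$ and $\nu_1\propto e^\psi\varphi$ be probability densities. We claim that

$$
\mathrm{KL}(\nu_0\|\nu_1)\ge\max\{10^{-5}\theta^2\Lambda,\ \Lambda-\ell-1\}.\tag{13}
$$

Put $V=\int_{-\infty}^te^\psi\varphi$, $U=\int_t^\infty e^\psi\varphi$ and $U_0=\int_t^\infty e^{\psi^{(t)}}\varphi$. Since $\varphi(t+u)=e^{-2tu}\varphi(t-u)$, we have $U_0\le V$. For $u\ge0$, the gap $\Delta(u)=\psi(t+u)-\psi(t-u)$ satisfies $\min(\ell u,2b)\le\Delta(u)\le2\ell u$. Therefore

$$
\begin{aligned}
\mathrm{KL}(\nu_0\|\nu_1)&=\log\frac{U+V}{U_0+V}-\frac{\int_0^\infty\Delta(u)e^{-2tu}\,e^{\psi(t-u)}\varphi(t-u)\,du}{U_0+V}\\
&\ge\Lambda-\log2-\sup_{u\ge0}2\ell ue^{-2tu}\ \ge\ \Lambda-1-\ell.
\end{aligned}
$$

For the other bound, note that $U_0/U=\mathbb E\,e^{-\Delta(u)}$, where $u>0$ has density proportional to $e^{\psi(t+u)}\varphi(t+u)$. As $\psi$ is nondecreasing,

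$$
\mathbb P(u\ge1/t)\ge\frac{\Phi(-t-1/t)}{\Phi(-t)}\ge\frac{e^{-3/2}}4\ge\frac1{20}.
$$

Here we used $\varphi(s)/(2s)\le\Phi(-s)\le\varphi(s)/s$ for $s\ge1$. On the event $u\ge1/t$ we have $\Delta(u)\ge\theta$. Since $1-e^{-\theta}\ge\theta/2$, this gives $U_0/U\le1-\theta/40$.

The masses of $(t,\infty)$ under $\nu_1$ and $\nu_0$ are $\beta=U/(U+V)=1-e^{-\Lambda}$ and $\beta_0=U_0/(U_0+V)\le1/2$. They satisfy

$$
\beta-\beta_0=\frac{V(U-U_0)}{(U+V)(U_0+V)}\ge\frac{\theta\beta}{80}.
$$

By data processing, $\mathrm{KL}(\nu_0\|\nu_1)$ is at least the divergence between the Bernoulli laws with means $\beta_0$ and $\beta$. There are two cases.

- If $\Lambda\le2$, then $\beta\ge\Lambda/3$. The divergence is at least $(\sqrt\beta-\sqrt{\beta_0})^2\ge(\beta-\beta_0)^2/(4\beta)\ge10^{-5}\theta^2\Lambda$.
- If $\Lambda>2$, the divergence is at least $(1-\beta_0)\Lambda-\log2\ge\Lambda/7$.

This proves (13).

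**Step 2: the instance.** Let $S>\max(t,2b/\ell)$ be large. Put $s_0=t$ and $s_1=S$, and write $y^{(1)}$ for the first coordinate of $y$. For $\sigma\in\{0,1\}^m$, set

$$
f_\sigma(y)=\varepsilon\max_{1\le j\le m}\psi^{(s_{\sigma_j})}\big(y^{(1)}/\sqrt\varepsilon-4jS\big),\qquad\mathcal F=\{f_\sigma\}.
$$

Both $\psi^{(t)}$ and $\psi^{(S)}$ equal $-b$ outside $(-S,3S)$, so the $m$ bumps occupy disjoint slabs. Each $f_\sigma$ belongs to $\mathrm{Lip}(L,B)$. It is piecewise linear in $y^{(1)}$, so it is a ReLU network with one hidden layer of $O(m)$ units.

Let $p_0$ be uniform on the union of the $m$ balls of radius $\sqrt\varepsilon/S$ centered at $(4jS\sqrt\varepsilon,0,\dots,0)$. Put $f^*=f_{(0,\dots,0)}$, and let $p_1$ be the second marginal of $\pi^{f^*}$. Its density is positive and bounded, with Gaussian tails, so it satisfies the assumptions of §2.1.

The difference $\mathrm{KL}(\pi\|R)-\mathrm{KL}(\pi\|\pi^{f^*})$ is the same for all couplings $\pi$ of $p_0$ and $p_1$ with finite divergence. Hence $\pi^*=\pi^{f^*}$. By dominated convergence, for every $\sigma$,

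$$
\mathcal D(f_\sigma)\longrightarrow\frac1m\sum_j\sigma_j\,\mathrm{KL}(\nu_0\|\nu_1)\qquad\text{as }S\to\infty.\tag{14}
$$

**Step 3: the maximizer.** Let $\Omega_j$ be the event that no point $x_i+\sqrt\varepsilon z_{ik}$ lies in the slab

$$
\{y:\ y^{(1)}/\sqrt\varepsilon-4jS\in(t,3S)\}.
$$

As $S\to\infty$, the probability that a given point lies in this slab tends to $\alpha/m$. The union bound gives $\mathbb P(\Omega_j)\ge1-q-o(1)$.

Changing $\sigma_j$ from $0$ to $1$ can only increase $f_\sigma$, and it changes nothing outside the slab. On $\Omega_j$, it therefore leaves the last sum in (2) unchanged and does not decrease $\widehat J$, for any $\xi$. Starting from any maximizer, we may thus set $\hat\sigma_j=1$ whenever $\Omega_j$ occurs and still have a maximizer. By (13) and (14), this maximizer satisfies (8) with strict inequality once $S$ is large enough.

Fix such an $S$. For each $j$, the change increases $f_\sigma$ strictly on a nonempty open set. With probability tending to one as $M\to\infty$, each of these $m$ sets contains a target sample. On that event, *every* maximizer has $\hat\sigma_j=1$ whenever $\Omega_j$ occurs. This proves the last claim. ∎

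### A.5 Proof of Corollary 3.5

Suppose $\varepsilon\log(1/\alpha)\to\kappa$. Then $r_\varepsilon:=t\sqrt\varepsilon\to r$. Put $A=B-\varepsilon a\in[0,2B]$ and substitute $z=t\pm u/\sqrt\varepsilon$ in (5):

$$
e^{\Lambda(\alpha)}-1=\max_{A}\frac{\int_0^\infty\exp\big\{[\min(Lu,A)-r_\varepsilon u-u^2/2]/\varepsilon\big\}\,du}{\int_0^\infty\exp\big\{[-\min(Lu,2B-A)+r_\varepsilon u-u^2/2]/\varepsilon\big\}\,du}.
$$

The bracketed functions are locally Lipschitz in $u$ and decrease quadratically at infinity, uniformly in $A$ and $\varepsilon$. Laplace's principle therefore holds uniformly in $A$. It gives $\varepsilon\log(e^{\Lambda(\alpha)}-1)\to\omega$, where

$$
\omega=\max_{0\le A\le2B}\Big\{\max_{u\ge0}\big[\min(Lu,A)-ru-\tfrac{u^2}2\big]-\max\big[\tfrac{(r-L)_+^2}2,\ \kappa-2B+A\big]\Big\}.
$$

Suppose $\kappa>\kappa^*$. If $r\ge L$, the first inner maximum is $0$ and the second is at least $I$. If $r<L$, then $\kappa>2B$, so the first is at most $A$ and the second equals $I+A$. In both cases $A=0$ is optimal and $\omega=-I$. Hence $\Lambda(\alpha)=e^{-(I+o(1))/\varepsilon}$.

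Suppose $\kappa<\kappa^*$. The second inner maximum equals $(A-2B+\kappa)_+$. The first is nondecreasing and $1$-Lipschitz in $A$. So $A=2B-\kappa$ is optimal, and the best $u$ is then $u_*$. Hence $\varepsilon\Lambda(\alpha)\to\omega=(L-r)u_*-u_*^2/2>0$.

For the upper bounds, apply Theorem 3.3 with $\eta=\varepsilon$ and $\mathcal E_\eta\le b\sqrt{H/n}$. For the lower bounds, apply Theorem 3.4 with $m=1$, $q=\varepsilon$ and $\Xi=\{\xi_{f^*}\}$. In both cases the argument $\alpha$ of $\Lambda$ satisfies $\varepsilon\log(1/\alpha)\to\kappa$. Since $\theta\to\min(1,L/r)>0$ and $\varepsilon(\ell+1)\to0$, both claims follow. ∎

### A.6 Proof of Theorem 3.6

By Lemma A.3 with $c=1$, it suffices to show that $w_f\le(ev)^D$ for all $f\in\mathrm{Lip}(L,B)$. Recall that $v=1+4\ell^2/D$.

Fix $x$, and let $p(z)=e^{G(z)-\|z\|^2/2}/Z_G$ be the density of $z$ under $\pi^f(\cdot|x)$. Using $\ell\|u\|\le D/2+\ell^2\|u\|^2/(2D)$, we have

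$$
I_0:=\int_{\mathbb R^D}e^{-\ell\|u\|-\|u\|^2/2}\,du\ge e^{-D/2}(2\pi/v)^{D/2}.
$$

For every $z$, the Lipschitz property and the symmetry $u\mapsto-u$ give

$$
Z_G\ge e^{G(z)-\|z\|^2/2}\int e^{-\ell\|u\|-\|u\|^2/2}\cosh\langle z,u\rangle\,du\ge e^{G(z)-\|z\|^2/2}\,I_0.
$$

Applying this at $z$ and at $0$ yields $p(z)\le I_0^{-1}\min\{1,e^{\ell\|z\|-\|z\|^2/2}\}$. Dividing by the density of $\mathcal N(0,vI)$, we obtain

$$
w_f\le e^{D/2}v^D\,e^{F(\|z\|)},\qquad F(s)=\min\{0,\ \ell s-s^2/2\}+\frac{s^2}{2v}.
$$

For $s\le2\ell$, we have $F(s)\le2\ell^2/v\le D/2$. For $s\ge2\ell$, we have $F(s)=\ell s-(1-1/v)s^2/2$. If $v\ge2$, this function is nonincreasing on $[2\ell,\infty)$, so it is again at most $D/2$. If $v<2$, its global maximum is $\ell^2v/(2(v-1))=vD/8\le D/2$. Hence $w_f\le(ev)^D$. ∎
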